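\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Tu}{\mathrm{Tu}_\mu(\delta,\Gamma)}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat{\Sigma}}

\title{Streaming PCA under Drift:\\ The Minimax Rate at Every Noise Level and Condition Number}
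\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study streaming principal component analysis for a $p$-dimensional spiked covariance that moves by at most $\Gamma$ per step. There are $k$ spikes of size at least $\delta$, and the noise variance is $\sigma^2$. Put $\gamma=\Gamma/\delta$ and $\nu=p\sigma^2(\sigma^2+\delta)/\delta^2$. For Gaussian data, $k\ge2$ and $T\gtrsim k$, we show that the minimax error in recovering the signal subspace at time $T$ is
\[
\Theta\big(\min\{1,\ k\gamma+(\gamma\nu)^{1/3}+\sqrt{\nu/T}\}\big),
\]
with absolute constants and for every condition number. After a short burn-in, a one-pass power method with $O(pk)$ memory attains this rate. The earlier bounds of Bienstock, Jeong, Shukla and Yun agree only up to logarithms, for bounded condition number and a restricted range of noise levels, and their lower bound lacks the term $k\gamma$. We also give an algorithm with the same memory that does not know $\Gamma$.
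\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) summarizes a collection of vectors by the subspace that carries most of their variance. A streaming algorithm must find this subspace in one pass, with about as much memory as the answer occupies~\cite{MCJ,HP}. When the source of the data changes over time, old observations describe an outdated subspace, and the error no longer tends to zero.

Bienstock, Jeong, Shukla and Yun~\cite{BJSY} formalized this problem through the time-dependent spiked model
\begin{equation}\label{eq:model}
x_t=\Sigma_t^{1/2}z_t,\qquad \Sigma_t=A_tA_t^\top+\sigma^2I_p,\qquad t=1,\dots,T.
\end{equation}
Here $A_t\in\R^{p\times k}$ and $p>2k$. The entries $z_{t,i}$ are independent and centered, with variance one and sub-Gaussian norm at most $\kappa$. The $k$ nonzero eigenvalues of $A_tA_t^\top$ lie in $[\delta,\mu\delta]$, and this matrix changes by at most $\Gamma<\delta$ per step in operator norm. The target is the column space of $A_T$. We express all rates through
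\begin{equation}\label{eq:params}
\gamma=\frac{\Gamma}{\delta},\qquad \eta=\frac{\sigma^2(\sigma^2+\delta)}{\delta^2},\qquad \nu=p\eta .
\end{equation}

The main results of~\cite{BJSY} are a lower bound of order $\min\{1,(\gamma\nu)^{1/3}+\sqrt{\nu/T}\}$ and, for long streams with $\delta\ge\frac{12}{17}\sigma^2$, the upper bound
\begin{equation}\label{eq:old}
\tilde O\Big(\big[\gamma\,(\mu\delta+\sigma^2)(p\sigma^2+k\mu\delta)/\delta^2\big]^{1/3}\Big)
\end{equation}
for the noisy power method. These agree up to logarithms if $\mu=O(1)$ and $k\delta/p\lesssim\sigma^2\le\frac{17}{12}\delta$. Elsewhere the gap can be arbitrarily large. At $\sigma=0$, for example, the lower bound is zero and~\eqref{eq:old} is $\tilde O((\mu^2k\gamma)^{1/3})$. That paper leaves open whether the dependence on $\mu$ is real, and how to proceed when $\Gamma$ is unknown.

We show that the correct rate is
\begin{equation}\label{eq:rate}
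\eps_\star:=\min\Big\{1,\ k\gamma+(\gamma\nu)^{1/3}+\sqrt{\nu/T}\Big\}.
\end{equation}
Our contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item (Lower bound; Section~\ref{sec:lower}) Every estimator has worst-case expected error $\Omega(\eps_\star)$ (Theorem~\ref{thm:lower}). The new term $k\gamma$ is present even without noise. The single exception is $k=1$ with $\nu<\gamma^2$, where we determine the rate separately (Proposition~\ref{prop:corner}).

\item (Algorithm analysis; Section~\ref{sec:power}) A power method that computes its own spectral shift has expected error $O(\eps_\star)$ from a random start (Theorem~\ref{thm:upper}). It uses $O(pk)$ memory and $O(pk)$ amortized operations per observation. The error bound has no logarithm and no $\mu$, and for Gaussian data it holds for every $\sigma\ge0$. It requires $T\gtrsim(k+\nu)\log(2\min\{p,k+\nu\})$. A high-probability version covers all sub-Gaussian data (Theorem~\ref{thm:schedule}).

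\item (Unknown drift; Section~\ref{sec:adapt}) Still with $O(pk)$ memory, one can dispense with knowledge of $\Gamma$, at the cost of adding $\log T$ to $p$ and to $k$ (Theorem~\ref{thm:adapt}). This costs only a constant factor when $\min\{p,k+\nu\}\gtrsim\log T$. In fixed dimension a logarithmic loss is necessary (Proposition~\ref{prop:price}).
\end{enumerate}

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Singular values $s_i$ and eigenvalues $\lambda_i$ are in decreasing order. The projector onto a subspace $\cV$ is $P_\cV$. For $x\neq0$ we put $\sin(x,\cV)=\|x-P_\cV x\|/\|x\|$. The distance between subspaces of equal dimension is
\[
d(\cV,\cW)=\|P_\cV-P_\cW\|=\max_{0\ne x\in\cV}\sin(x,\cW).
\]
A matrix inside $d$ stands for its column space. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa$ and may change between lines. Numbered constants are fixed. Memory is counted in real numbers.

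\section{Related work}\label{sec:related}

\textbf{PCA under drift.}
The closest work is~\cite{BJSY}, whose theorem numbers we quote from its revised arXiv version. We take from it the model, the lower-bound device of rotating the subspace only at the end of the stream, and the idea of following the signal forward and its complement backward through the power iteration. We know of no later improvement of its bounds in this model. Narayanamurthy and Vaswani~\cite{NV} track subspaces in the presence of sparse outliers. Luo et al.~\cite{Ori} bound the dynamic regret, in captured variance, of Oja-type updates. Neither addresses the minimax error in~\eqref{eq:model}.

\textbf{Streaming PCA.}
For independent and identically distributed data, block power methods are analyzed in~\cite{MCJ,HP,BDWY}, and with unequal block sizes in~\cite{LLL}. Results on Oja's algorithm include~\cite{JJKNS,AL,HNW} and, recently,~\cite{XL,PRS}. All of these concern a fixed target. Dey~\cite{Dey} shows that at constant signal strength, randomly initialized Oja iteration with step size of order $1/p$ needs order $p\log p$ observations. Our burn-in has the same order in that regime.

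\textbf{Perturbation theory and matrix products.}
The stationary rate $\sqrt{\nu/T}$ is classical~\cite{CMW,VL}. It is also known that one can improve on the Davis--Kahan bound by treating blocks of the perturbation separately or measuring it relative to the covariance~\cite{CZ,JW}. Lemma~\ref{lem:block} carries this idea to a drifting sample. Lemma~\ref{lem:product} combines the invariant-cone argument from the theory of dominated splittings~\cite{BG} with the standard analysis of a Gaussian start~\cite{HMT}.

\textbf{Non-stationary learning.}
Drifting classification also has different rates with and without noise~\cite{HL,Long}. Our adaptive algorithm is a one-pass form of Lepski's method~\cite{Lepski}. Mazzetto and Upfal~\cite{MU} use a related comparison of windows for learning under unknown drift. The proof that adaptation has a price follows~\cite{Lepski,BL}.

\section{Mathematical framework}\label{sec:framework}

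Write $S_t=A_tA_t^\top$ and $\cU_t=\ran(A_t)$. The next two definitions follow~\cite{BJSY}, except that we allow $\mu=\infty$ and compare against all estimators, whatever their memory.

\begin{definition}\label{def:tu}
For $0\le\Gamma<\delta$ and $\mu\in[1,\infty]$, the temporal uncertainty set $\Tu$ consists of the sequences $(A_t)_{t=1}^T$ with $s_k(S_t)\ge\delta$, $s_1(S_t)\le\mu\delta$ and $\|S_t-S_{t-1}\|\le\Gamma$ for all $t$.
\end{definition}

\begin{definition}\label{def:risk}
The risk of a possibly randomized estimator $\phi$ is
\[
\cR^\phi=\sup_{(A_t)\in\Tu}\E\, d\big(\cU_T,\phi(x_1,\dots,x_T)\big).
\]
The minimax risk is $\cR^*=\inf_\phi\cR^\phi$. We call $\phi$ \emph{rate-optimal} if $\cR^\phi\le C\cR^*$ with $C$ independent of $T,p,k,\sigma,\delta,\Gamma,\mu$.
\end{definition}

We prove the lower bounds for $\mu=1$ and the upper bounds for $\mu=\infty$, so both hold for every $\mu$. Four derived quantities recur:
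\begin{equation}\label{eq:derived}
\eps(n)=n\gamma+\sqrt{\nu/n},\qquad T_c=(\nu/\gamma^2)^{1/3},\qquad n_\star=k+\nu,\qquad m=\frac{n_\star}{1+\eta}.
\end{equation}
We will see that $\eps(n)$ bounds the error of a window of $n$ observations, provided $n\gtrsim n_\star$. Its two terms both equal $(\gamma\nu)^{1/3}$ at the critical time $T_c$ of~\cite{BJSY}. We set $T_c=\infty$ if $\gamma=0$. The effective dimension $m=(k+p\eta)/(1+\eta)$ lies in $[k,p]$. Considering $\eta\le1$ and $\eta>1$ separately gives
\[
\tfrac12\min\{p,n_\star\}\le m\le\min\{p,n_\star\}.
\]

\section{Minimax lower bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let the $z_t$ be Gaussian and $T\ge k$. If $k\ge2$ or $\nu\ge\gamma^2$, then $\cR^*\ge c\,\eps_\star$.
\end{theorem}

The term $k\gamma$ dominates the cube-root term exactly when $T_c<k$. The window that balances noise against drift is then too short to span the signal subspace. The ratio of the two terms is $k/T_c$, which is unbounded.

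The KL divergence between distinct subspaces is infinite at $\sigma=0$, so the Fano argument of~\cite{BJSY} does not see this term. We use a symmetry instead. During the last $\lfloor k/2\rfloor$ steps the adversary tilts one random direction $v$ of the signal subspace out of that subspace. Each observation reveals one linear measurement of $v$. Reflecting $v$ across the span of the measurement vectors preserves both the data and the likelihood, yet it moves the terminal subspace by order $k\gamma$. The proof is in Appendix~\ref{app:lower}.

The case left out of Theorem~\ref{thm:lower} has a different rate, because one observation nearly determines a line.

\begin{proposition}[Rank one with very small noise]\label{prop:corner}
Let the $z_t$ be Gaussian, $k=1$ and $T\ge C$. If $0<\nu<\gamma^2$, then $\cR^*\asymp\sqrt\nu\,\log(e\gamma/\sqrt\nu)$, and this rate is attained with $O(p)$ memory. If $\nu=0$, then $\cR^*=0$.
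\end{proposition}

This rate is $o((\gamma\nu)^{1/3})$ as $\nu/\gamma^2\to0$, so Theorem~1 of~\cite{BJSY} needs the same exclusion. Its proof drops a ceiling on the number of rotating steps, which matters when $T_c<1$.

\section{Convergence analysis}\label{sec:algorithms}

A \emph{block} $\cI$ is a set of $n$ consecutive times. Its sample covariance is $\hS_\cI=n^{-1}\sum_{t\in\cI}x_tx_t^\top$. Our algorithms multiply a $p\times k$ matrix by $\hS_\cI-\tau I$ for a scalar $\tau$, without forming $\hS_\cI$.

\subsection{Self-shifted power method}\label{sec:power}

\begin{algorithm}[ht]
\caption{Self-shifted power method}\label{alg:power}
\begin{algorithmic}[1]
\STATE \textbf{Input:} consecutive blocks $\cI_1,\dots,\cI_L$ of lengths $n_1,\dots,n_L$
\STATE Draw $Q\in\R^{p\times k}$ with independent $\cN(0,1)$ entries
\FOR{$\ell=1,\dots,L$}
\STATE Accumulate $Y=n_\ell^{-1}\sum_{t\in\cI_\ell}x_t(x_t^\top Q)$ and the top-left $(k+1)\times(k+1)$ corner of $\hS_{\cI_\ell}$
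\STATE Let $\tau$ be the smallest eigenvalue of this corner if $n_\ell\ge p$, and $\tau=0$ otherwise
\STATE $Q\leftarrow$ an orthonormal basis of $\ran(Y-\tau Q)$, completed to $k$ columns if necessary
\ENDFOR
\STATE \textbf{Output:} $Q$
\end{algorithmic}
\end{algorithm}

We call lines 4--6 a \emph{step}. A step needs $O(pk)$ memory and $O(n_\ell pk+pk^2)$ operations. Shifts are a classical way to speed up power iteration, and here the ideal shift is $\sigma^2$. Line 5 finds a substitute without knowing any parameter, since
\begin{equation}\label{eq:interlace}
\lambda_p(\hS_{\cI_\ell})\le\tau\le\lambda_{k+1}(\hS_{\cI_\ell}).
\end{equation}
For $n_\ell\ge p$ this is Cauchy interlacing. For $n_\ell<p$ it holds because $\lambda_p=0$.

The analysis in~\cite{BJSY} bounds the operator-norm distance from $\hS_\cI$ to a population covariance, and that distance does grow with $\mu$. We regard each step as an exact multiplication and ask only for the eigenstructure of $\hS_\cI$. Let $\lambda_i$ be its eigenvalues, $\cV_\cI$ its top-$k$ eigenspace, and $t_0$ the last time in $\cI$. Define the \emph{defect}
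\begin{equation}\label{eq:defect}
\theta(\cI)=\min\Big\{1,\ \max\Big\{d(\cV_\cI,\cU_{t_0}),\ \frac{\lambda_{k+1}-\lambda_p}{\lambda_k-\lambda_{k+1}}\Big\}\Big\},
\end{equation}
with $\theta(\cI)=1$ if $\lambda_k=\lambda_{k+1}$.

\begin{lemma}[Block defect]\label{lem:block}
There are constants $C_0\ge40$ and $c_0\le1/16$ with the following property. Call a block of length $n$ \emph{admissible} if $n\ge C_0n_\star$ and $n\gamma\le c_0$. For an admissible block, with $N=n/(1+\eta)$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $0\le u\le c_0N$, we have $\theta(\cI)\le C\big(n\gamma+\sqrt{\eta(p+u)/n}\big)$ with probability at least $1-Ce^{-u}$.
\item $\P(\theta(\cI)>1/32)\le Ce^{-c_0N}$.
\item If the $z_t$ are Gaussian, or if $\nu\ge1$, then $\E\,\theta(\cI)^2\le C\eps(n)^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:block}. Chaining blocks gives a guarantee for any admissible schedule, including a constant block size.

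\begin{theorem}[Self-shifted power method under drift]\label{thm:schedule}
Run Algorithm~\ref{alg:power} on admissible blocks, the last of which ends at $T$. For $0\le u\le c_0n_L/(1+\eta)$,
\[
d(Q,\cU_T)\le C\Big(n_L\gamma+\sqrt{\eta(p+u)/n_L}\Big)
\]
with probability at least $1-Ce^{-u}-C\sum_{\ell=1}^L e^{-c_0n_\ell/(1+\eta)}-C\min\{p,n_1\}^2\,2^{-L}$.
\end{theorem}

Only the last block enters the error bound, so the earlier blocks can be short. For a large constant $C_1$, put
\begin{equation}\label{eq:schedule}
B=\big\lceil\max\{C_1n_\star,\min\{T_c,T/4\}\}\big\rceil,\quad N=\frac{B}{1+\eta},\quad
B'=\min\big\{B,\lceil C_1(n_\star+(1+\eta)\log N)\rceil\big\}.
\end{equation}
The \emph{tuned schedule} consists of $\lceil3\log_2N\rceil$ blocks of length $B'$, followed by one block of length $B$ that ends at $T$. Earlier observations are ignored.

\begin{theorem}[Minimax rate]\label{thm:upper}
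Suppose that the $z_t$ are Gaussian or that $\nu\ge1$. There is a constant $c_1>0$ such that the following hold for all $\mu\in[1,\infty]$ whenever $\eps_\star\le c_1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $T\ge Ck$, the top-$k$ eigenspace of the last $B$ observations has risk at most $C\eps_\star$.
\item If $T\ge Cn_\star\log(2m)$, the tuned schedule fits in the stream, and Algorithm~\ref{alg:power} with this schedule has risk at most $C\eps_\star$.
\end{enumerate}
If $\eps_\star>c_1$, every estimator has risk at most $\eps_\star/c_1$. Consequently, under the hypotheses of Theorem~\ref{thm:lower},
\[
\cR^*\asymp\min\Big\{1,\ k\gamma+(\gamma\nu)^{1/3}+\sqrt{\nu/T}\Big\}\qquad\text{for all }T\ge Ck,
\]
and Algorithm~\ref{alg:power} is rate-optimal for $T\ge Cn_\star\log(2m)$.
\end{theorem}

The condition number therefore does not affect the minimax rate, even for algorithms with $O(pk)$ memory. Appendix~\ref{app:discussion} shows that it can also be removed from the bound for the unshifted method when $\sigma^2\le\delta$. For non-Gaussian data, the hypothesis $\nu\ge1$ holds as soon as $p\sigma^2\ge\delta$.

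\paragraph{Proof sketch.}
By~\eqref{eq:interlace}, a step shrinks the complement of $\cV_\cI$ by the factor $\theta(\cI)$ relative to $\cV_\cI$. Consecutive spaces $\cV_\cI$ are close, so a cone around each one is mapped into a cone around the next. The product of the steps then has an exponentially large gap after its $k$-th singular value, whatever the largest eigenvalues are (Appendix~\ref{app:product}). The product has rank at most $\min\{p,n_1\}$, and this rank sets the cost of the random start. Once that cost is paid, the error is at most a constant times the defect of the last block. Appendix~\ref{app:upper} gives the details.

\subsection{Unknown drift budget}\label{sec:adapt}

The tuned schedule depends on $\Gamma$. To avoid this, we keep a rough estimate up to date with short blocks, and refine it on disjoint windows that shrink as the horizon approaches. Fix $u\ge\max\{1,\log T\}$. For large constants $C_2,C_3$, let
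\[
\nu_u=\eta(p+u),\qquad B_j=16^j\lceil C_2(k+u+\nu_u)\rceil,\qquad r_j=2C_3\sqrt{\nu_u/B_j}.
\]
Let $J$ be the largest index with $B_J\le T/4$. Let $\mathcal J_J,\dots,\mathcal J_0$ be consecutive windows, in this order, such that $\mathcal J_j$ has length $B_j$ and $\mathcal J_0$ ends at $T$.

\begin{algorithm}[ht]
\caption{Drift-adaptive power method}\label{alg:adapt}
\begin{algorithmic}[1]
\STATE In the background, run Algorithm~\ref{alg:power} on $\lfloor T/B_0\rfloor$ blocks of length $B_0$, the last ending at $T$
\FOR{$j=J,J-1,\dots,0$}
\STATE Copy the background iterate just before $\mathcal J_j$ begins
\STATE Apply one step on $\mathcal J_j$ to the copy, and call the result $Q_j$
\STATE If $j=J$ or $d(\widehat Q,Q_j)>2r_j$, set $\widehat Q\leftarrow Q_j$
\ENDFOR
\STATE \textbf{Output:} $\widehat Q$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:adapt} makes one pass and stores a constant number of $p\times k$ matrices. It uses $\eta$, but neither $\Gamma$ nor $\mu$.

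\begin{theorem}[Adaptation]\label{thm:adapt}
If $T\ge Cu(k+u+\nu_u)$, then for every $\Gamma$, every $\mu$ and every sequence in $\Tu$,
\[
d(\widehat Q,\cU_T)\le C\Big((k+u)\gamma+(\gamma\nu_u)^{1/3}+\sqrt{\nu_u/T}\Big)
\]
with probability at least $1-Ce^{-u}$. If moreover $u=\log T\lesssim m$ and $\nu\ge1/T$, the risk is $O(\eps_\star)$ simultaneously for all $\Gamma$.
\end{theorem}

In fixed dimension, the choice $u=\log T$ inflates the cube-root term by $(\log T)^{1/3}$. This loss cannot be avoided.

\begin{proposition}[Price of adaptation]\label{prop:price}
Fix $p,k,\delta$ and $\sigma>0$, let the $z_t$ be Gaussian, and let $T$ be sufficiently large. An estimator with risk at most $T^{-1/4}$ at $\gamma=0$ has risk at least $c(\gamma\eta\log T)^{1/3}$ at $\gamma=T^{-1/4}$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:adapt}.

\section{Conclusion}

The minimax error of PCA under bounded drift has three terms. The sampling term $\sqrt{\nu/T}$ governs short streams. For long streams the error settles at $(\gamma\nu)^{1/3}$ if $T_c\ge k$, and at $k\gamma$ if $T_c<k$ and $k\ge2$. None of the terms involves the condition number, and a shifted power method with $O(pk)$ memory attains their sum up to a constant.

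Our streaming guarantee needs a horizon longer than $n_\star$ by a factor $\log(2m)$. For shorter horizons we attain the rate only by PCA on a window, which uses more memory. The adaptive algorithm needs the horizon and the noise ratio $\eta$. We have not optimized constants or run experiments, and we have not addressed the question of~\cite{BJSY} about the rate of Oja's algorithm.

\appendix

\section{Technical preliminaries}\label{app:prelim}

Rescaling the observations changes neither the quantities in~\eqref{eq:params} nor the output of Algorithms~\ref{alg:power} and~\ref{alg:adapt}. \emph{We take $\delta=1$ in all appendices}, so that $\Gamma=\gamma$ and $\eta=\sigma^2(1+\sigma^2)$.

The pseudoinverse $S_t^+$ has norm at most one, and $(I-P_{\cU_{t'}})P_{\cU_t}=(I-P_{\cU_{t'}})(S_t-S_{t'})S_t^+$. Hence
\begin{equation}\label{eq:move}
d(\cU_t,\cU_{t'})\le|t-t'|\gamma .
\end{equation}
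For unit vectors $a,b$ with $\langle a,b\rangle\ge0$, the inequality $1-\langle a,b\rangle^2\ge1-\langle a,b\rangle$ gives
\begin{equation}\label{eq:chord}
\sin\angle(a,b)\ge\|a-b\|/\sqrt2 .
\end{equation}

\begin{lemma}[Fano's inequality; {\cite[Theorem~2.5]{Tsy}} with $\alpha=1/10$]\label{lem:fano}
Let $M\ge2$. Suppose that the laws $\P_0,\dots,\P_M$ have parameters at pairwise distance at least $2s$, and that $\mathrm{KL}(\P_j\|\P_0)\le\frac1{10}\log M$ for all $j$. Then every estimator has error at least $s$ with probability at least $1/10$ under some $\P_j$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let $z_1,\dots,z_n$ be as in~\eqref{eq:model}. Let $K_t\in\R^{d\times p}$ and $K'_t\in\R^{d'\times p}$ be deterministic, with norms at most $2$. For $u\ge0$, each of the following holds with probability at least $1-2e^{-u}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\big\|n^{-1}\sum_tK_t(z_tz_t^\top-I)K_t'^\top\big\|\le C(\sqrt w+w)$, where $w=(d+d'+u)/n$.
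\item If every $K_t$ has rank at most $k$, then $\|[K_1z_1,\dots,K_nz_n]\|\le C\sqrt{n+k+u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For unit vectors $a,b$, the variables $(a^\top K_tz_t)(b^\top K'_tz_t)$ are independent, with sub-exponential norm at most $C$. Apply Bernstein's inequality~\cite[Theorem~2.8.1]{Ver} and a union bound over $1/4$-nets of the two spheres. There are at most $9^{d+d'}$ pairs of net points, and the operator norm is at most twice the maximum over these pairs.

(b) Fix a unit vector $a\in\R^n$. Then $\sum_ta_tK_tz_t=Kz$, where $K=[a_1K_1,\dots,a_nK_n]$ and $z$ stacks the $z_t$. We have $\|K\|^2=\|\sum_ta_t^2K_tK_t^\top\|\le4$ and $\|K\|_F^2\le4k$. By~\cite[Theorem~6.3.2]{Ver}, the variable $\|Kz\|-\|K\|_F$ has sub-Gaussian norm at most $C\|K\|$. So $\|Kz\|\le C\sqrt{k+u'}$ with probability at least $1-2e^{-u'}$. Take $u'=u+n\log5$ and a union bound over a $1/2$-net of size at most $5^n$.
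\end{proof}

Part (b) does not involve $d$, although the ranges of the $K_t$ may all differ. This will keep the ambient dimension out of the drift term.

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:corner}: minimax lower bound}\label{app:lower}

In every construction $S_t=P_{\cU_t}$. Thus $\mu=1$, and the drift constraint reads $d(\cU_t,\cU_{t-1})\le\gamma$.

\subsection{The rank term}

Let $k\ge2$ and $n=\lfloor k/2\rfloor$, so that $1\le n\le k-1$. Put $\beta_t=(t-T+n)_+\min\{\gamma,1/n\}$ and $\beta=\beta_T=\min\{n\gamma,1\}$. For a unit vector $v\in\R^k$, define
\[
\cU_t(v)=\{(g,\ \beta_t\langle v,g\rangle,\ 0):g\in\R^k\}\subset\R^k\times\R\times\R^{p-k-1}.
\]
This is a hyperplane of $\R^{k+1}$ with unit normal $(-\beta_tv,1)/\sqrt{1+\beta_t^2}$. The distance between two such hyperplanes is the sine of the angle between their normals. Consecutive subspaces are therefore at distance at most $\arctan\beta_t-\arctan\beta_{t-1}\le\gamma$. Since $\beta\le1$, inequality~\eqref{eq:chord} gives
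\begin{equation}\label{eq:sep}
d(\cU_T(v),\cU_T(v'))\ge\beta\|v-v'\|/2 .
\end{equation}

\paragraph{Step 1: a symmetry of the data.}
Draw $v$ uniformly from the sphere. The observations up to time $T-n$ are independent of $v$ and of the later observations. The last $n$ observations can be generated as
\[
x_t=(g_t,\ \beta_t\langle v,g_t\rangle,\ 0)+\sigma w_t,\qquad g_t\mid v\sim\cN\big(0,(I+\beta_t^2vv^\top)^{-1}\big),
\]
with independent standard Gaussian vectors $w_t$. Indeed, the first summand is then a standard Gaussian vector in $\cU_t(v)$. With respect to the product of the uniform and Lebesgue measures, the pair $(v,(g_t))$ has density
\[
\prod_{t>T-n}(2\pi)^{-k/2}\sqrt{1+\beta_t^2}\,\exp\Big(-\tfrac12\|g_t\|^2-\tfrac12\beta_t^2\langle v,g_t\rangle^2\Big).
\]
Let $\mathcal G=\spn\{g_t:t>T-n\}$ and $v'=(2P_{\mathcal G}-I)v$. For fixed $(g_t)$, the map $v\mapsto v'$ is orthogonal and preserves every $\langle v,g_t\rangle$. It therefore preserves the uniform measure, the density and the observations. Hence $(v,x_1,\dots,x_T)$ and $(v',x_1,\dots,x_T)$ have the same law. For any estimator $\phi$, the triangle inequality and~\eqref{eq:sep} now give
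\begin{equation}\label{eq:reflect}
2\,\E\, d(\phi,\cU_T(v))=\E\, d(\phi,\cU_T(v))+\E\, d(\phi,\cU_T(v'))\ge\tfrac\beta2\,\E\|v-v'\|=\beta\,\E\dist(v,\mathcal G).
\end{equation}

\paragraph{Step 2: the reflection moves $v$.}
Condition on $v$ and write $g_t=\alpha_tv+y_t$. Here $y_t$ is standard Gaussian in $v^\perp$, and $\alpha_t=\xi_t/\sqrt{1+\beta_t^2}$ with independent standard normal $\xi_t$. The matrix $Y=[y_t]$ has rank $n$ almost surely, because $n\le k-1$. By the Sherman--Morrison formula,
\[
\dist(v,\mathcal G)^2=1-\alpha^\top(\alpha\alpha^\top+Y^\top Y)^{-1}\alpha=\frac{1}{1+\alpha^\top(Y^\top Y)^{-1}\alpha}.
\]
The law of $Y^\top Y$ is invariant under orthogonal conjugation. So the conditional mean of the right side given $\alpha$ is a decreasing function of $\|\alpha\|$. Since $\|\alpha\|\le\|\xi\|$, replacing $\alpha$ by $\xi$ can only decrease the mean. After this replacement the $g_t$ are standard Gaussian, $\mathcal G$ is a uniformly random $n$-dimensional subspace, and the mean is $1-n/k\ge1/2$. Thus $\E\dist(v,\mathcal G)\ge\E\dist(v,\mathcal G)^2\ge1/2$. By~\eqref{eq:reflect},
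\begin{equation}\label{eq:rankterm}
\cR^*\ge\tfrac14\min\{1,\lfloor k/2\rfloor\gamma\}\qquad\text{for all }k\ge2\text{ and }\sigma\ge0 .
\end{equation}

\subsection{The noise terms}\label{app:noise}

This is the argument of~\cite{BJSY}, with one rotating direction and an integer number of rotating steps. Assume $\sigma>0$, since otherwise both noise terms vanish.

On the unit sphere of $\spn\{e_{k+1},\dots,e_p\}$, a cap $\{w:\langle w,w'\rangle\ge1/2\}$ has measure at most $e^{-(p-k)/8}$. A maximal set $w_1,\dots,w_M$ with pairwise distances at least $1$ therefore has $\log M\ge(p-k)/8\ge p/16$. In particular $M\ge2$. Define
\[
\cW_j(\psi)=\spn\{e_1,\dots,e_{k-1},\ \cos\psi\,e_k+\sin\psi\,w_j\},\qquad \cW_0=\spn\{e_1,\dots,e_k\}.
\]
For $0<\psi\le1/2$, inequality~\eqref{eq:chord} shows that these $M+1$ subspaces are at pairwise distance at least $\sin\psi/\sqrt2\ge\psi/2$. For a projector $P$ we have $(\sigma^2I+P)^{-1}=\sigma^{-2}I-P/\eta$. Hence the KL divergence between single observations from $\cW_j(\psi)$ and from $\cW_0$ is
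\[
\frac{k-\operatorname{tr}(P_{\cW_0}P_{\cW_j(\psi)})}{2\eta}=\frac{\sin^2\psi}{2\eta}.
\]

Let $\P_0$ be the law of the stream with $\cU_t\equiv\cW_0$. We use two families of alternatives $\P_j$.
\begin{itemize}
\item The \emph{constant paths} are $\cU_t\equiv\cW_j(\psi)$. For these we set $n=T$.
\item The \emph{ramps} of integer length $n\le T$ are $\cU_t=\cW_j(\psi(t-T+n)_+/n)$. They are allowed when $\psi\le n\gamma$.
\end{itemize}
In both cases
\begin{equation}\label{eq:kl}
\mathrm{KL}(\P_j\|\P_0)\le n\psi^2/(2\eta).
\end{equation}
Take $\psi=\min\{\frac12,\frac19\sqrt{\nu/n}\}$. Then~\eqref{eq:kl} is at most $p/162\le\frac1{10}\log M$, and Lemma~\ref{lem:fano} gives $\cR^*\ge\psi/40$. The ramps are allowed when $n\ge T_c$, because then $\sqrt{\nu/n}\le n\gamma$. We conclude that
\begin{equation}\label{eq:noiseterm}
\cR^*\ge c\min\{1,\sqrt{\nu/n}\}\quad\text{for $n=T$, and for every integer $n\ge1$ with $T_c\le n\le T$.}
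\end{equation}

\subsection{Completing the proof of Theorem~\ref{thm:lower}}

It suffices to obtain each of the three terms of $\eps_\star$, truncated at one. The term $\sqrt{\nu/T}$ is~\eqref{eq:noiseterm} with $n=T$.

Consider $(\gamma\nu)^{1/3}$, assuming it is positive. If $T_c>T$, it is smaller than $\sqrt{\nu/T}$. If $1\le T_c\le T$, use~\eqref{eq:noiseterm} with $n=\lceil T_c\rceil\le2T_c$. If $T_c<1$, then $\nu<\gamma^2$. In that case $k\ge2$ by hypothesis, and $(\gamma\nu)^{1/3}<\gamma$ is covered by~\eqref{eq:rankterm}.

The term $k\gamma$ is~\eqref{eq:rankterm} when $k\ge2$. When $k=1$, the hypothesis gives $\gamma\le(\gamma\nu)^{1/3}$. \qed

\subsection{Proof of Proposition~\ref{prop:corner}}

If $\nu=0$, then $x_T$ spans $\cU_T$ almost surely. Assume $0<\nu<\gamma^2$ and put $\zeta=\sqrt\nu/\gamma<1$.

\paragraph{Upper bound.}
Write $x_T=ga+h$, where $a$ is a unit vector spanning $\cU_T$ and $h\perp a$. Then $g$ and $h$ are independent, $g$ is a centered normal variable with variance at least one, and $\E\|h\|\le\sqrt\nu$.

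If $\|x_T\|\ge\zeta$, output the span of $x_T$. This case contributes at most
\[
\E\frac{\|h\|}{\max\{|g|,\zeta\}}\le C\sqrt\nu\log(e/\zeta)
\]
to the risk. The other case has probability at most $\P(|g|<\zeta)\le\zeta$. There we output the top eigenvector of the preceding $\lceil2C_0\rceil$ observations, which we have stored. This estimate is independent of $x_T$, and its expected error is at most $C\gamma$. If the block is admissible, that follows from Lemma~\ref{lem:block}(iii) and~\eqref{eq:move}. If not, then $\gamma\ge c$, because $n_\star\le2$. So this case contributes at most $C\gamma\zeta=C\sqrt\nu$.

\paragraph{Lower bound.}
Taking $n=1$ in~\eqref{eq:noiseterm} gives $\cR^*\ge c\sqrt\nu$. We may therefore assume $\zeta\le1/4$. Let $q=p-1$. Since $\sigma^2<1$ and $p\ge3$, we have $\nu/3\le q\sigma^2\le\nu$.

Draw $y$ uniformly from $[-b,b]^q$, where $b=\gamma/(2\sqrt q)$, and set $a(y)=(\sqrt{1-\|y\|^2},\,y)$. Let $\cU_t=\spn\{e_1\}$ for $t<T$ and $\cU_T=\spn\{a(y)\}$. This path is allowed because $\|y\|\le\gamma/2$. We can write $x_T=g\,a(y)+\sigma w$ with $g$ and $w$ standard Gaussian, and we reveal $g$ to the estimator. On the cube, the map $a$ is $2$-Lipschitz, and $d(a(y),a(y'))\ge\|y-y'\|/\sqrt2$ by~\eqref{eq:chord}. Choosing the nearest line of this family turns any estimator $\phi$ into an estimator $\hat y$ with $\|\hat y-y\|\le2\sqrt2\,d(\phi,\cU_T)$.

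Fix $g$ with $\Delta:=\sigma/|g|\le b$, and fix a coordinate $i$. For $y_i\le0$, the point $y'=y+\Delta e_i$ lies in the cube. The means of $x_T$ under $y$ and $y'$ differ by at most $2\sigma$, so the two laws are at total variation distance at most $0.7$. Hence
\[
\E_y|\hat y_i-y_i|+\E_{y'}|\hat y_i-y'_i|\ge0.3\Delta .
\]
Integrating over the half cube $\{y_i\le0\}$ gives $\E[|\hat y_i-y_i|\mid g]\ge c\Delta$. Since $\|\hat y-y\|\ge q^{-1/2}\sum_i|\hat y_i-y_i|$, we obtain $\E[\|\hat y-y\|\mid g]\ge c\sqrt\nu/|g|$. The condition $\Delta\le b$ holds whenever $|g|\ge2\zeta$. Integrating over $2\zeta\le|g|\le1$ gives $\cR^*\ge c\sqrt\nu\log(1/(2\zeta))$, as required. \qed

\section{Proof of Lemma~\ref{lem:block}: block defect}\label{app:block}

Put $\rho=n\gamma$ and $v=1+\sigma^2$. Assume $n\ge n_\star$ and $\rho\le1/16$. In particular $N\ge m\ge1$. The constants in the first two subsections do not depend on $C_0$ or $c_0$.

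Let $U$ and $U_\perp$ be orthonormal bases of $\cU_{t_0}$ and of its complement. Let $\Lambda=U^\top\Sigma_{t_0}U$, so that $\Lambda\succeq vI$. With $X=n^{-1/2}[x_t]_{t\in\cI}$, define
\[
G=\Lambda^{-1/2}U^\top X,\qquad H=U_\perp^\top X .
\]
Only the signal coordinates have been whitened. We control the defect through three scalars:
\[
a=v\,\lambda_k(GG^\top)-\sigma^2,\qquad b=\sqrt v\,\|HG^\top\|,\qquad\omega=\|HH^\top-\sigma^2I\|.
\]

\subsection{A deterministic bound}

We claim that
\begin{equation}\label{eq:det}
a>0\quad\Longrightarrow\quad\theta(\cI)\le4(b+\omega)/a .
\end{equation}
Let $f=(b+\omega)/a$. We may assume $f\le1/4$. In the basis $[U,U_\perp]$, the matrix $M=\hS_\cI-\sigma^2I$ has blocks
\[
M_{11}=\Lambda^{1/2}F\Lambda^{1/2},\qquad M_{21}=HG^\top\Lambda^{1/2},\qquad M_{22}=HH^\top-\sigma^2I,
\]
where $F=GG^\top-\sigma^2\Lambda^{-1}\succeq(a/v)I$. In particular $M_{11}\succeq aI$. Set
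\[
K=M_{21}M_{11}^{-1}=HG^\top F^{-1}\Lambda^{-1/2},\qquad
\Xi=M_{22}-M_{21}M_{11}^{-1}M_{21}^\top=M_{22}-HG^\top F^{-1}GH^\top .
\]
No positive power of $\Lambda$ remains in $K$ or $\Xi$, which is why $\mu$ disappears. We get $\|K\|\le b/a\le f$ and $\|\Xi\|\le\omega+b^2/a\le b+\omega$. Moreover,
\[
M=\begin{pmatrix}I\\K\end{pmatrix}M_{11}\begin{pmatrix}I\\K\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\Xi\end{pmatrix}.
\]
The first summand is positive semidefinite of rank $k$. Weyl's inequality for this decomposition, and interlacing with $M_{11}$, give
\begin{equation}\label{eq:eigs}
|\lambda_i(M)|\le b+\omega=fa\quad(i>k),\qquad\lambda_k(M)\ge a .
\end{equation}
So the eigenvalue ratio in~\eqref{eq:defect} is at most $2f/(1-f)\le4f$.

Let $\binom{V_1}{V_2}$ hold the top $k$ orthonormal eigenvectors of $M$, with diagonal eigenvalue matrix $\Theta\succeq aI$. The identity $(-K,\ I)M=(0,\ \Xi)$ yields $(V_2-KV_1)\Theta=\Xi V_2$. Therefore
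\[
d(\cV_\cI,\cU_{t_0})=\|V_2\|\le\|K\|+\|\Xi\|/a\le2f .
\]
This proves~\eqref{eq:det}.

\subsection{Bounding the three scalars}

Write $\Sigma_t^{1/2}=\sigma I+W_t$. An eigenvalue $\lambda\ge1$ of $S_t$ corresponds to the eigenvalue $\lambda/(\sqrt{\lambda+\sigma^2}+\sigma)$ of $W_t$, and $W_t$ vanishes on $\ker S_t$. Thus $W_t$ has rank $k$ and equals $S_t$ times a matrix of norm at most $v^{-1/2}$. Since $U_\perp^\top S_t=U_\perp^\top(S_t-S_{t_0})$,
\begin{equation}\label{eq:leak}
\|U_\perp^\top W_t\|\le\rho/\sqrt v\qquad(t\in\cI).
\end{equation}
Let $Z=n^{-1/2}[z_t]_{t\in\cI}$ and $D=n^{-1/2}[U_\perp^\top W_tz_t]_{t\in\cI}$. Then $H=\sigma U_\perp^\top Z+D$. The columns of $\sqrt n\,G$ are $g_t=\Lambda^{-1/2}U^\top\Sigma_t^{1/2}z_t$. They satisfy
\begin{equation}\label{eq:means}
\|\E g_tg_t^\top-I\|\le\rho/v,\qquad\|\E\,U_\perp^\top z_tg_t^\top\|=\|U_\perp^\top W_tU\Lambda^{-1/2}\|\le\rho/v .
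\end{equation}

Fix any $u\ge0$, and put $w=(p+u)/n$ and $y=(k+u)/n$. By Lemma~\ref{lem:conc}, \eqref{eq:leak} and~\eqref{eq:means}, the following hold together with probability at least $1-Ce^{-u}$:
\begin{align}
\|GG^\top-I\|&\le\rho/v+C(\sqrt y+y),&\|G\|&\le C(1+\sqrt y),\label{eq:G}\\
\|ZZ^\top-I\|&\le C(\sqrt w+w),&\|Z\|&\le C(1+\sqrt w),\notag\\
\|U_\perp^\top ZG^\top\|&\le\rho/v+C\sqrt w(1+\sqrt y),&\|D\|&\le C\rho(1+\sqrt y)/\sqrt v.\notag
\end{align}
The bound on $D$ is part (b) of that lemma. The bound on $U_\perp^\top ZG^\top$ is part (a) when $w\le1$, and follows from the bounds on $\|Z\|$ and $\|G\|$ when $w>1$.

Substitute $H=\sigma U_\perp^\top Z+D$ into $b$ and $\omega$. Using $\sigma^2v=\eta$, $\sigma^2\le v$ and $\max\{\sigma^2,\sigma^4\}\le\eta$, we find
\begin{align*}
b&\le\sigma\sqrt v\,\|U_\perp^\top ZG^\top\|+\sqrt v\,\|D\|\|G\|\le C(\rho+\sqrt{\eta w})(1+y),\\
\omega&\le\sigma^2\|ZZ^\top-I\|+2\sigma\|Z\|\|D\|+\|D\|^2\\
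&\le C\big[\sqrt{\eta w}+\eta w+\rho(1+\sqrt{\eta w})(1+\sqrt y)+\rho^2(1+y)\big].
\end{align*}
Hence $b+\omega\le C(\rho+\sqrt{\eta w})(1+y+\eta w)$. Since $y+\eta w=n_\star/n+u/N\le1+u/N$, this reads
\begin{equation}\label{eq:bw}
b+\omega\le C\Big(\rho+\sqrt{\eta(p+u)/n}\Big)(1+u/N).
\end{equation}
The right side is at most $C\eps(n)(1+u)^{3/2}$. Integrating the tail over $u$ gives
\begin{equation}\label{eq:moment}
\E(b+\omega)^8\le C\eps(n)^8 .
\end{equation}
Finally, $v^2\le2(1+\eta)$ and $(1+\eta)k\le n_\star$. So $vy\le v^2y\le2\chi$, where $\chi=n_\star/n+u/N$. On the same event as above,~\eqref{eq:G} gives
\begin{equation}\label{eq:a}
a\ge1-\rho-C(\sqrt\chi+\chi).
\end{equation}

\subsection{Parts (i) and (ii)}

For an admissible block and $u\le c_0N$ we have $\chi\le C_0^{-1}+c_0$. Choose $C_0$ large and $c_0$ small, so that~\eqref{eq:a} gives $a\ge3/4$. Part (i) now follows from~\eqref{eq:det} and~\eqref{eq:bw}, with a constant that does not depend on $C_0$ or $c_0$.

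At $u=c_0N$ the bound in (i) is at most $C(c_0+(C_0^{-1}+c_0)^{1/2})$. This is at most $1/32$ after a further adjustment of $C_0$ and $c_0$, which proves (ii). We have also shown that
\begin{equation}\label{eq:bad}
\P(a<3/4)\le Ce^{-c_0N}.
\end{equation}

\subsection{Part (iii)}

Write $\theta=\theta(\cI)$. By~\eqref{eq:det} and~\eqref{eq:moment}, $\E[\theta^2;a\ge3/4]\le C\eps(n)^2$. It remains to treat the event $a<3/4$.

If $\nu\ge1$, then $1+\eta\le2\nu$. By~\eqref{eq:bad}, this event has probability at most $C/N\le C\nu/n$, which suffices.

Now let the $z_t$ be Gaussian and $\nu<1$, so that $N\ge n/2$. We first bound a negative moment of $\lambda:=\lambda_k(GG^\top)=s_k(G)^2$. For a unit vector $\xi\in\R^k$, the vector $\sqrt n\,G^\top\xi$ has independent Gaussian entries of variance at least $1/2$, by~\eqref{eq:means}. Its density is at most $\pi^{-n/2}$. A ball of radius $r\sqrt n$ in $\R^n$ has volume at most $(2\pi e)^{n/2}r^n$. Hence $\P(\|G^\top\xi\|\le r)\le(3r)^n$.

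Let $0<r\le6^{-4}$, and take an $r^2$-net of the unit sphere of size at most $(3/r^2)^k\le r^{-3k}$. If $s_k(G)\le r$ and $\|G\|\le1/r$, then some net point has $\|G^\top\xi\|\le2r$. Using $n\ge40k$ and the tail bound on $\|G\|$ in~\eqref{eq:G}, we obtain
\[
\P(s_k(G)\le r)\le r^{-3k}(6r)^n+\P(\|G\|>1/r)\le r^{3n/4-3k}+Cr^{27}\le Cr^{27}.
\]
Therefore $\E\lambda^{-8}\le C$.

Next, $\theta\le8(b+\omega+\sigma^2)/\lambda$ almost surely. If $\lambda\ge2\sigma^2$, this follows from~\eqref{eq:det} because $a\ge\lambda/2$. Otherwise the right side exceeds one. Also $\sigma^2\le\sqrt\nu\le\sqrt n\,\eps(n)$. The Cauchy--Schwarz inequality and~\eqref{eq:moment} thus give $\E\theta^4\le Cn^2\eps(n)^4$. A second application, with~\eqref{eq:bad}, gives
\[
\E[\theta^2;a<3/4]\le Cn\,\eps(n)^2e^{-c_0n/4}\le C\eps(n)^2 .
\]
This completes the proof. \qed

\section{Amplification along drifting eigenspaces}\label{app:product}

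The next lemma needs no upper bound on the norms of the factors.

\begin{lemma}\label{lem:product}
Let $M_1,\dots,M_L$ be symmetric $p\times p$ matrices with $\rank M_1\le r$. Suppose that $M_\ell$ has a $k$-dimensional invariant subspace $\cV_\ell$, and that for some $a_\ell>0$ and $0\le\theta_\ell\le1/32$,
\[
\|M_\ell x\|\ge a_\ell\|x\|\quad(x\in\cV_\ell),\qquad\|M_\ell x\|\le\theta_\ell a_\ell\|x\|\quad(x\perp\cV_\ell).
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\sin(x,\cV_\ell)\le1/\sqrt2$, then $\|M_\ell x\|\ge a_\ell\|x\|/\sqrt2$ and $\sin(M_\ell x,\cV_\ell)\le\theta_\ell$.
\item Suppose also that $d(\cV_\ell,\cV_{\ell+1})\le1/8$ for all $\ell<L$. Let $\Pi=M_L\cdots M_1$, and let $\Omega$ be a $p\times k$ standard Gaussian matrix. Then $\Pi\Omega$ has rank $k$ almost surely, and
\[
d(\Pi\Omega,\cV_L)\le\theta_L+R\prod_{\ell=1}^L(3\theta_\ell)
\]
for a random variable $R$ with $\E\sqrt R\le Cr^2$.
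\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that every $a_\ell=1$. In (a), the component of $x$ in $\cV_\ell$ has norm at least $\|x\|/\sqrt2$ and is at least as long as the orthogonal component. The matrix $M_\ell$ preserves $\cV_\ell$ and $\cV_\ell^\perp$. It does not shrink the first component, and it shrinks the second by the factor $\theta_\ell$ or more. This proves (a). For (b), put $\vartheta=\prod_\ell(3\theta_\ell)$.

\emph{Step 1: the signal grows.}
If $\sin(x,\cV_\ell)\le1/\sqrt2$, then $\sin(M_\ell x,\cV_{\ell+1})\le\theta_\ell+1/8\le1/\sqrt2$. So part (a) can be iterated. For $0\ne x\in\cV_1$ it gives
\begin{equation}\label{eq:forward}
\|\Pi x\|\ge2^{-L/2}\|x\|,\qquad\sin(\Pi x,\cV_L)\le\theta_L .
\end{equation}
In particular $s_k(\Pi)\ge2^{-L/2}$ and $d(\Pi\cV_1,\cV_L)\le\theta_L$.

\emph{Step 2: a complement decays.}
The subspace $\{y:\Pi y\perp\cV_L\}$ has dimension at least $p-k$. Take $y$ in it with $\Pi y\ne0$. Set $y_0=y$ and $y_\ell=M_\ell y_{\ell-1}$. We claim that $\sin(y_\ell,\cV_\ell)\ge1/2$ for $1\le\ell\le L$. For $\ell=L$ the sine is one. If the claim failed at some $\ell<L$, then $\sin(y_\ell,\cV_{\ell+1})\le5/8<1/\sqrt2$. The iteration of Step~1 would then give $\sin(y_L,\cV_L)\le\theta_L$, a contradiction. It follows that
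\[
\|y_\ell\|\le2\|(I-P_{\cV_\ell})M_\ell y_{\ell-1}\|\le2\theta_\ell\|y_{\ell-1}\|.
\]
By the Courant--Fischer formula, $s_{k+1}(\Pi)\le\prod_\ell(2\theta_\ell)\le2^{-L/2}\vartheta$.

\emph{Step 3: the random start.}
Write a compact singular value decomposition $\Pi=Y_1D_1O_1^\top+Y_2D_2O_2^\top$, where $D_1$ holds the top $k$ singular values. The matrix $D_2$ has size at most $r-k$ and may be empty. For a unit vector $x\in\cV_1$, the component of $\Pi x$ orthogonal to $\ran Y_1$ has norm at most $s_{k+1}(\Pi)$. With~\eqref{eq:forward}, this gives $d(\Pi\cV_1,Y_1)\le\vartheta$.

The matrices $\Omega_i=O_i^\top\Omega$ are independent and standard Gaussian, and $\Omega_1$ is invertible almost surely. Therefore
\[
\ran(\Pi\Omega)=\ran(Y_1+Y_2D_2\Omega_2\Omega_1^{-1}D_1^{-1}),\qquad d(\Pi\Omega,Y_1)\le\vartheta\|\Omega_2\|\|\Omega_1^{-1}\|.
\]
The triangle inequality gives the stated bound with $R=1+\|\Omega_2\|\|\Omega_1^{-1}\|$.

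The norm of each row of $\Omega_1^{-1}$ is the reciprocal of the distance from one column of $\Omega_1$ to the span of the others. That distance is distributed as $|\cN(0,1)|$. Bounding $\|\Omega_1^{-1}\|$ by the sum of the row norms gives $\E\|\Omega_1^{-1}\|^{1/2}\le Ck$. Also $\E\|\Omega_2\|^{1/2}\le(rk)^{1/4}$. Since $k\le r$, we get $\E\sqrt R\le Cr^2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:schedule} and~\ref{thm:upper}: convergence under drift}\label{app:upper}

\subsection{An arbitrary admissible schedule}

Let $\theta_\ell=\theta(\cI_\ell)$, $\cV_\ell=\cV_{\cI_\ell}$ and $M_\ell=\hS_{\cI_\ell}-\tau_\ell I$, where $\tau_\ell$ is the shift of block $\ell$. These depend on the data alone, not on the initial matrix $\Omega$. Let $\mathcal E$ be the event that $\theta_\ell\le1/32$ for all $\ell$. We check the hypotheses of Lemma~\ref{lem:product} on $\mathcal E$.

Let $\lambda_i$ be the eigenvalues of $\hS_{\cI_\ell}$. By~\eqref{eq:interlace}, the eigenvalues of $M_\ell$ on $\cV_\ell$ are at least $a_\ell:=\lambda_k-\lambda_{k+1}>0$. Those on $\cV_\ell^\perp$ are at most $\lambda_{k+1}-\lambda_p\le\theta_\ell a_\ell$ in absolute value. By~\eqref{eq:move},
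\[
d(\cV_\ell,\cV_{\ell+1})\le\theta_\ell+n_{\ell+1}\gamma+\theta_{\ell+1}\le1/8 .
\]
Finally, $\rank M_1\le r:=\min\{p,n_1\}$, because $\tau_1=0$ when $n_1<p$.

So $\Pi\Omega$ has rank $k$ almost surely on $\mathcal E$. No step then loses rank, and the output $Q$ spans $\ran(\Pi\Omega)$. Since $d(\cV_L,\cU_T)\le\theta_L$, on $\mathcal E$ we have
\begin{equation}\label{eq:master}
d(Q,\cU_T)\le2\theta_L+R\prod_{\ell=1}^L(3\theta_\ell),\qquad\E\big[\sqrt R\mid x_1,\dots,x_T\big]\le Cr^2 .
\end{equation}
Each factor $3\theta_\ell$ is at most $1/4$. By Markov's inequality, $R>4^{L-1}$ has conditional probability at most $Cr^22^{-L}$. Together with Lemma~\ref{lem:block}(ii), this shows that
\begin{equation}\label{eq:rough}
d(Q,\cU_T)\le5\theta_L\le5/32
\end{equation}
with probability at least $1-C\sum_\ell e^{-c_0n_\ell/(1+\eta)}-Cr^22^{-L}$. Applying Lemma~\ref{lem:block}(i) to the last block proves Theorem~\ref{thm:schedule}. \qed

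\subsection{The tuned block size}

Take $C_1\ge\max\{C_0,2/c_0\}$, and assume $\eps_\star\le c_1<1$. Then $\gamma\nu\le1$, so $n_\star\gamma\le k\gamma+(\gamma\nu)^{1/3}$. The definition of $B$ gives
\[
B\gamma\le2C_1n_\star\gamma+2(\gamma\nu)^{1/3},\qquad\sqrt{\nu/B}\le(\gamma\nu)^{1/3}+2\sqrt{\nu/T}.
\]
Hence $\eps(B)\le C\eps_\star$. For small $c_1$ this implies $B\gamma\le c_0$, so blocks of lengths $B$ and $B'$ are admissible. Also $\nu\le c_1^2T$. For small $c_1$ and $T\ge Ck$ we therefore have $C_1n_\star\le T/4$, and so $B\le T/2$. Part (a) of Theorem~\ref{thm:upper} now follows from Lemma~\ref{lem:block}(iii).

For part (b), the number of blocks is $L=1+\lceil3\log_2N\rceil$, where $N\ge C_1m\ge40$. Put $h=T/(1+\eta)\ge N$. The short blocks have total length at most $C(1+\eta)(m+\log h)\log h$. The hypothesis on $T$ says that $h\ge Cm\log(2m)$ with a constant as large as we wish. Under it, $(m+\log h)\log h$ is an arbitrarily small fraction of $h$. So the short blocks occupy at most $T/2$ times, and the schedule fits.

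\subsection{The expected error}

We use three consequences of~\eqref{eq:schedule}:
\begin{equation}\label{eq:three}
\eps(B')\le\sqrt N\,\eps(B),\qquad e^{-c_0B'/(1+\eta)}\le CN^{-2},\qquad r=\min\{p,B'\}\le2N .
\end{equation}
The first holds because $1+\eta\le B'\le B$. The second holds because $B'/(1+\eta)\ge\min\{N,C_1\log N\}$. For the third, $B'\le B\le2N$ if $\eta\le1$, while $p\le2m\le2N$ if $\eta>1$.

For a short block, parts (ii) and (iii) of Lemma~\ref{lem:block} give two bounds on the same probability. Taking their geometric mean,
\[
\P(\theta_\ell>1/32)\le C\min\{N^{-2},\eps(B')^2\}\le C\eps(B')/N\le C\eps(B)/\sqrt N .
\]
For the last block, $\P(\theta_L>1/32)\le32\,\E\theta_L\le C\eps(B)$. Since $L\le C\sqrt N$, we get $\P(\mathcal E^c)\le C\eps(B)$.

On $\mathcal E$, apply $\min\{1,x\}\le\sqrt x$ to the second term of~\eqref{eq:master}. We have
\[
\prod_{\ell=1}^L(3\theta_\ell)^{1/2}\le3\cdot2^{-(L-2)}\sqrt{\theta_1\theta_2}\le C2^{-L}(\theta_1+\theta_2).
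\]
Integrate first over $\Omega$ and then over the data. With~\eqref{eq:three} and $2^{-L}\le N^{-3}$, this gives
\[
\E[d(Q,\cU_T);\mathcal E]\le2\,\E\theta_L+Cr^22^{-L}\,\E(\theta_1+\theta_2)\le C\eps(B)+CN^{-1}\eps(B')\le C\eps(B).
\]
Since $d\le1$ on $\mathcal E^c$, the risk is at most $C\eps(B)\le C\eps_\star$. This proves part (b). The remaining assertions follow from $d\le1$ and Theorem~\ref{thm:lower}. \qed

\section{Proofs of Theorem~\ref{thm:adapt} and Proposition~\ref{prop:price}: unknown drift}\label{app:adapt}

\subsection{Accuracy of the candidates}

Take $C_2\ge\max\{C_0,3c_0^{-2}\}$. If $B_0\gamma>c_0$, then $(k+u)\gamma+\nu_u\gamma\ge c$, and the claimed bound is trivial. So assume $B_0\gamma\le c_0$. Since $k+u+\nu_u=n_\star+(1+\eta)u$, the background blocks are admissible and $c_0B_0/(1+\eta)\ge3u$.

The hypothesis on $T$ lets us assume $T\ge12uB_0$. The windows have total length at most $\frac{16}{15}B_J\le T/3$. Each of them starts at a boundary of the background blocks, after at least $6u$ such blocks. Apply~\eqref{eq:rough} with the time just before a given window as the horizon. The copied iterate is within $5/32$ of the signal subspace at that time, except with probability
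\[
CTe^{-3u}+CT^22^{-6u}\le Ce^{-2u}.
\]
If the window $\mathcal J_j$ is admissible, Lemma~\ref{lem:block}(i) with $2u$ and Lemma~\ref{lem:block}(ii) give
\[
\theta(\mathcal J_j)\le\min\Big\{\tfrac1{32},\ C\big(B_j\gamma+\sqrt{\nu_u/B_j}\big)\Big\},
\]
except with probability $Ce^{-2u}$. There are at most $T\le e^u$ windows. So all these bounds hold together with probability at least $1-Ce^{-u}$, and we work on this event.

For an admissible window, the copied iterate is within $\frac5{32}+\frac1{16}+\frac1{32}=\frac14$ of $\cV_{\mathcal J_j}$. Lemma~\ref{lem:product}(a) gives $d(Q_j,\cV_{\mathcal J_j})\le\theta(\mathcal J_j)$. The window ends at most $B_j/15$ steps before $T$. By~\eqref{eq:move},
\begin{equation}\label{eq:candidate}
d(Q_j,\cU_T)\le2\theta(\mathcal J_j)+B_j\gamma\le C_3\big(B_j\gamma+\sqrt{\nu_u/B_j}\big).
\end{equation}
This fixes the constant $C_3$.

\subsection{The selection rule}

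Call $j\in\{0,\dots,J\}$ \emph{safe} if $B_j\gamma\le\sqrt{\nu_u/B_j}$. Every index below a safe one is safe. A safe window is admissible, because $\sqrt{\nu_u/B_j}\le C_2^{-1/2}\le c_0$. By~\eqref{eq:candidate}, it satisfies $d(Q_j,\cU_T)\le r_j$.

Suppose a safe index exists, and let $i$ be the largest one. After window $i$ has been processed, $d(\widehat Q,Q_i)\le2r_i$, so $d(\widehat Q,\cU_T)\le3r_i$. For $j<i$ we have $r_j\ge4r_i$, and this $\widehat Q$ satisfies $d(\widehat Q,Q_j)\le3r_i+r_j\le2r_j$. It is therefore never replaced. By the maximality of $i$, either $16B_i>T/4$, or $\gamma>0$ and $16B_i>(\nu_u/\gamma^2)^{1/3}$. The final error is thus at most
\[
3r_i\le C\big(\sqrt{\nu_u/T}+(\gamma\nu_u)^{1/3}\big).
\]

Suppose no index is safe. The output is always within $2r_0$ of $Q_0$, and $\mathcal J_0$ is admissible. Since $\sqrt{\nu_u/B_0}<B_0\gamma$, inequality~\eqref{eq:candidate} bounds the error by $6C_3B_0\gamma\le C((k+u)\gamma+\nu_u\gamma)$. Here $\nu_u\gamma\le B_0\gamma\le1$, so $\nu_u\gamma\le(\gamma\nu_u)^{1/3}$. This proves the first assertion of Theorem~\ref{thm:adapt}.

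Now let $u=\log T\lesssim m$. Since $m\le\min\{p,n_\star\}$, we have $\nu_u\lesssim\nu$ and $u\gamma\lesssim k\gamma+\nu\gamma$. The error bound, truncated at one, is then $O(\eps_\star)$. The failure event adds $C/T$ to the risk, and $1/T\le\eps_\star$ when $\nu\ge1/T$. \qed

\subsection{Proof of Proposition~\ref{prop:price}}

Let $\gamma=T^{-1/4}$, $\psi=\frac13(\gamma\eta\log T)^{1/3}$ and $n=\lceil\psi/\gamma\rceil$. For large $T$ we have $\gamma\le\psi\le1/2$ and $n\le\min\{T,2\psi/\gamma\}$. Let $\P_0$ be the stationary law from Appendix~\ref{app:noise}, and let $\P_1$ be the law of the ramp of length $n$ ending at $\cW_1(\psi)$. By~\eqref{eq:kl},
\[
\mathrm{KL}(\P_1\|\P_0)\le\frac{\psi^3}{\gamma\eta}=\frac{\log T}{27}.
\]
Let $\mathcal F$ be the event that the estimate is within $\frac12\sin\psi$ of $\cW_1(\psi)$. On $\mathcal F$, the estimate is at least $\frac12\sin\psi$ away from $\cW_0$. Markov's inequality gives $\P_0(\mathcal F)\le2T^{-1/4}/\sin\psi\le T^{-1/6}$ for large $T$. By the data-processing inequality,
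\[
\P_1(\mathcal F)\log\frac1{\P_0(\mathcal F)}\le\mathrm{KL}(\P_1\|\P_0)+\log2 .
\]
So $\P_1(\mathcal F)\le\frac29+o(1)\le\frac12$. The expected error under $\P_1$ is therefore at least $\frac14\sin\psi\ge c(\gamma\eta\log T)^{1/3}$. \qed

\section{Discussion: the unshifted power method}\label{app:discussion}

The question about $\mu$ in~\cite{BJSY} was asked for the noisy power method, that is, Algorithm~\ref{alg:power} with $\tau=0$ and a constant block size $B$. For $0<\sigma^2\le\delta$, our block estimates remove $\mu$ from that method's bound as well.

We use the theorem ``Noisy power method under perturbation and drift'' from the appendix of~\cite{BJSY}. It concerns $L$ multiplications by matrices $M(\ell)+E(\ell)$ under three hypotheses:
\begin{itemize}
\item $M(\ell)$ is positive definite, with $s_{k+1}(M(\ell))=\sigma^2$ and $s_k(M(\ell))\ge\sigma^2+\delta'$, where $\delta'\ge\frac{12}{17}\sigma^2$;
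\item $\|E(\ell)\|\le\Delta\le\delta'/16$;
\item consecutive top-$k$ eigenspaces of the $M(\ell)$ are within $4\Delta/(5\delta')$ of each other.
\end{itemize}
With its confidence parameter set to $T$, it states that a randomly initialized iterate ends within $4\Delta/\delta'+O(0.7^LT\sqrt{pk})$ of the top-$k$ eigenspace of $M(L)$, with probability $1-O(1/T)-e^{-\Omega(p)}$.

Let $T=LB$ with $B\ge C(n_\star+\log T)$, and suppose that $\eps':=B\gamma+\sqrt{\eta(p+\log T)/B}$ is below a small constant. Note that $\eta\le2$ here. Apply Appendix~\ref{app:block} with $u=2\log T$. With probability $1-O(1/T)$, every block has $a\ge3/4$, $b+\omega\le C\eps'$ and defect at most $C\eps'$.

Define $M(\ell)$ to be the \emph{sample} covariance of block $\ell$ with its trailing $p-k$ eigenvalues replaced by $\sigma^2$, and let $E(\ell)$ be the remainder. By~\eqref{eq:eigs} and~\eqref{eq:move}, the three hypotheses hold with $\delta'=3/4$ and $\Delta=C\eps'$. Hence, with probability $1-O(1/T)-e^{-\Omega(p)}$, the noisy power method has error
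\[
O\Big(B\gamma+\sqrt{\eta(p+\log T)/B}+0.7^{T/B}\,T\sqrt{pk}\Big)
\]
for every $\mu$. In this range of noise levels, the factors of $\mu$ in~\eqref{eq:old} come from the analysis and not from the algorithm.

\end{document}
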